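# Collapse of electrostatic actuators under weak delayed feedback: sharp gain bounds near the pull-in voltage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linearly damped actuator
$$\ddot x+c\dot x+x=1-\frac{\big(V(t)+g_1(x-x_d)+g_2(\dot x-\dot x_d)\big)^2}{x^2},\qquad x>0,$$
where $x_d(t)=x(t-d)$. The periodic input satisfies $0<m\le V\le M<v_*$, where $v_*$ is the pull-in voltage. Amster, Rivera and Arredondo proved that periodic solutions survive small gains. We show that "small" cannot be made uniform in the input and the delay. For $g_1=0$ and every sufficiently small $g_2\ne0$, there are a smooth input strictly below $v_*$ and a delay for which every solution reaches $x=0$ in finite time. As $M\to v_*$ with $c$ and $m$ fixed, the largest velocity gain that guarantees two periodic solutions for all inputs and delays has exact order $(v_*-M)^{1/2}$. If the damping is light, or if $m$ is close to $v_*$, we find explicitly the limit of the rescaled region of all such gains $(g_1,g_2)$.

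## 1. Introduction

In Nathanson's model of an electrostatic actuator, a voltage attracts a spring-mounted electrode towards a fixed one. With linear damping $c>0$ and a controller of Pyragas type [11], the gap $x>0$ obeys
$$\ddot x+c\dot x+x=1-\frac{e\,\mathcal V^2}{x^2},\qquad \mathcal V=V(t)+f,\quad f=g_1(x-x_d)+g_2(\dot x-\dot x_d).\tag{1}$$
Here $V$ is continuous and $T$-periodic, $d\ge0$ is the delay, and $g_1,g_2$ are the gains. Multiplying $V,g_1,g_2$ by $\sqrt e$, we take $e=1$ until Section 4. A constant voltage admits an equilibrium only up to the pull-in value $v_*=2/(3\sqrt3)$.

Without feedback, any positive periodic input that stays below $v_*$ admits a periodic solution, whatever its shape and period. For existence, multiplicity and stability see Gutiérrez and Torres [7], Kadyrov et al. [8], and the recent work [3]. Particular initial states may still lead to contact of the electrodes, an effect called dynamic pull-in [5].

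**Delay and pull-in.** Experiments and perturbation methods show that delayed feedback can stabilize or destabilize an actuator [1, 12]. The closest work to ours is that of Amster, Rivera and Arredondo [2]. For a fixed input, they continue the periodic solutions of the uncontrolled equation to small gains at any fixed delay [2, Theorem 10]. Under conditions on the gains, they also obtain a continuation to small delays [2, Theorem 13]. Both proofs use the Implicit Function Theorem. They do not say how small the parameters must be, or whether periodic solutions can really be lost.

We answer these questions near the pull-in voltage. Fix $c>0$ and $m\in(0,v_*)$. Consider all inputs with $m\le V\le M$, and let $\varepsilon=(v_*^2-M^2)^{1/2}$ be small. We prove the following.

- Gains with $|g_1|/\varepsilon^2$ and $|g_2|/\varepsilon$ small enough give two $T$-periodic solutions for every input, period and delay.
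- With $g_1=0$, a larger multiple of $\varepsilon$ as velocity gain, of either sign, makes *all* solutions collapse for a suitable pulse train. The example has a delay of order $1/\varepsilon$, and for gains of this size that order is necessary.
- For light damping, and also for $m$ close to $v_*$, the boundary between these two behaviours converges to an explicit curve after rescaling.

We know of no earlier nonexistence result for (1) with $0<V<v_*$. We do not treat squeeze film damping, nor the stability of the solutions we find.

The collapse is caused by an echo. A dip in the voltage moves the electrode by an amount of order one. A time $d$ later the controller replays this motion as a displacement of order $g_2$. By then the voltage is back at $M$, where the two equilibria are only about $2\varepsilon$ apart. The work lies in excluding every surviving solution, including unstable ones, and in showing that no other input does worse in the two regimes above.

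Several ideas come from elsewhere. Slow motion near pull-in is known to follow a Riccati equation [6]. Loss of bounded solutions in such equations is studied in the theory of rate-induced tipping [9]. Our compactness step uses the device of Modica and Mortola [10], and the degree count follows Fabry, Mawhin and Nkashama [4].

Section 2 contains a priori bounds and a degree lemma. Section 3 proves the main results. Section 4 evaluates the constants for the device considered in [2], and the Appendix treats a Riccati inequality.

## 2. Preliminary results

Throughout, $c$ and $m$ are fixed. Put $z=x-2/3$, so that
$$x^2(1-x)=v_*^2-z^2(1+z).\tag{2}$$
Let $x_1<2/3<x_2$ be the positive roots of $x^2(1-x)=m^2$, and set $a_j=x_j-2/3$. Then $a_j^2(1+a_j)=v_*^2-m^2$. In particular $0<a_2<1/3$ and $a_2<|a_1|$.

Given $M\in(m,v_*)$, an input is *admissible* if it is continuous and periodic with $m\le V\le M$. We measure the gains by $(p,q)$, where
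$$\varepsilon^2=v_*^2-M^2,\qquad g_1=\frac{p\,\varepsilon^2}{2M},\qquad g_2=\frac{2c\,q\,\varepsilon}{9M}.\tag{3}$$
Thus
$$2Mf=p\varepsilon^2(z-z_d)+\tfrac{4c}{9}q\varepsilon(\dot z-\dot z_d).\tag{4}$$

For $j=1,2$ define
$$\mathcal R_j=\Big\{(p,q):\ 1+pa_j>0,\ \ |qa_j|<1+\sqrt{1+pa_j}\Big\},\qquad H_j(r)=1+pa_j-(r+qa_j)^2 .$$
A pair $(p,q)$ lies in $\mathcal R_j$ exactly when $H_j(r)>0$ for some $r\in(-1,1)$. It lies outside $\overline{\mathcal R_j}$ exactly when $H_j<0$ on $[-1,1]$.

### A priori bounds

A solution of (1) starts from a positive $C^1$ history at any initial time and is continued maximally. It *collapses* if $x(t)\to0$ at a finite time.

**Lemma 1.** *There is $R>1$, depending only on $c$, with the following property. Assume $V\ge m$ and $4R(|g_1|+|g_2|)\le m$. Then every solution of (1) either collapses, or exists for all future times and eventually satisfies*
$$m/4<x<R,\qquad |\dot x|<R.\tag{5}$$

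*Proof.* Choose $\alpha,\beta>0$ with $\alpha+\beta=c$ and $\alpha\beta\le1$. Since $x>0$, the function $y=\dot x+\beta x$ satisfies $\dot y+\alpha y\le1$. Hence $y$, $x$ and $\dot x$ are bounded above.

Suppose the maximal time is finite. Then $\dot x$ is integrable and $x$ has a limit. If the limit were positive, we would have $|\ddot x|\le C(1+\dot x^2)$, and so $\frac{d}{dt}\log(1+\dot x^2)\le2C|\dot x|$. Then $\dot x$ would be bounded and the solution could be continued. Therefore it collapses.

Now let the solution be global. Then $\limsup x\le1/(\alpha\beta)$ and $\limsup\dot x\le1/\alpha$. From $\frac d{dt}(\dot x+cx)\le1$ we get
$$0<x(t+1)\le(1+c)x(t)+\dot x(t)+\tfrac12,$$
which bounds $\dot x$ from below. This gives $R$.

For late times we have $\mathcal V\ge m/2$, so $\ddot x+c\dot x\le-3$ whenever $x\le m/4$. A late state with $x\le m/4$ and $\dot x\le0$ would therefore lead to collapse. Hence $x\le m/4$ forces $\dot x>0$ and $\ddot x<-3$. This cannot last forever, and $x$ cannot return to $m/4$ from above. ∎

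### A degree count

Let $\Omega$ be the set of $T$-periodic $C^1$ functions satisfying (5) at all times. For $\lambda\in[0,1]$, let $(1)_\lambda$ denote (1) with gains $\lambda g_1,\lambda g_2$ and input $\lambda V+(1-\lambda)M$.

**Lemma 2.** *Let $V$ be admissible with period $T$, and let $4R(|g_1|+|g_2|)\le m$. Let $\mathcal O\subset[0,1]\times\Omega$ be relatively open. Assume that:*

1. *no pair $(\lambda,x)$ with $x$ solving $(1)_\lambda$ lies on the boundary of $\mathcal O$;*
2. *the slice of $\mathcal O$ at $\lambda=0$ contains exactly one of the two equilibria of $(1)_0$.*

*Then (1) has at least two positive $T$-periodic solutions.*

*Proof.* Write $D=d/dt$. The $T$-periodic solutions are the fixed points of
$$x\mapsto(D^2+cD+1)^{-1}\big(1-\mathcal V^2/x^2\big).$$
This map is compact on $\overline\Omega$, and by Lemma 1 it has no fixed point on $\partial\Omega$.

At $\lambda=0$ the equation is autonomous and dissipative, so its periodic solutions are its two equilibria. They are hyperbolic and have index $\pm1$. By homotopy invariance, the Leray–Schauder degree on the slice of $\mathcal O$ at $\lambda=1$ is $\pm1$.

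The degree on $\Omega$ is zero. Indeed, from $\lambda=0$ we may raise the constant voltage above $v_*$, where no periodic solution exists, and Lemma 1 still applies. Additivity of the degree gives a second solution. ∎

## 3. Main results

### Collapse below the pull-in voltage

Given $\Lambda>0$, put $\tau=4c\Lambda/(9\varepsilon)$. A *pulse train* is an admissible input of period $T=4\tau$ such that
$$V=m\ \text{ on }[0,\tau],\qquad V=M\ \text{ on }[\tau+\varepsilon,\,4\tau-\varepsilon].$$
It may be chosen of class $C^\infty$.

**Theorem 3 (Collapse of all solutions).** *Let $K\subset\mathbb R^2$ be compact, and assume one of the following:*

- *(a) $K$ is disjoint from $\overline{\mathcal R_1}\cup\overline{\mathcal R_2}$;*
- *(b) $K$ is disjoint from $\overline{\mathcal R_1}$, and $9c^2<8a_2$.*

*Then there are $\Lambda,\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, $(p,q)\in K$, any pulse train and $d=T/2$, every solution of (1) collapses.*

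*Proof.* Put $H=\max(H_1,H_2)$ in case (a) and $H=H_1$ in case (b). By compactness there is $\gamma>0$ with $H\le-\gamma$ on $[-1-\gamma,1+\gamma]$ for all $(p,q)\in K$. Fix $\Lambda$ such that
$$\coth\Lambda<1+\gamma,\qquad \gamma\Lambda>2+2\gamma.\tag{6}$$

Suppose that there are non-collapsing solutions along a sequence $\varepsilon\to0$. We omit the index and pass to subsequences freely. In particular, $(p,q)$ converges in $K$.

By Lemma 1, after a shift by a multiple of $T$, the bounds (5) hold for $t\ge-2T$. Hence $f=O(\varepsilon)$ for $t\ge-T$. We use the slow time $s=9\varepsilon t/(4c)$, in which $\tau$ becomes $\Lambda$ and the delay becomes $2\Lambda$.

*Step 1: the limit profile.* Put
$$F(x,v)=1-x-\frac{v^2}{x^2},\qquad U_v(x)=\frac{(x-1)^2}2-\frac{v^2}x,$$
so that $U_v'=-F(\cdot,v)$. Let $I$ be one of the intervals $[-3\tau,0]$, $[0,\tau]$, $[\tau,4\tau]$. Take $v=m$ on the middle one and $v=v_*$ on the others. On $I$,
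$$\ddot x+c\dot x=F(x,v)+b(t),\qquad \int_I b^2\,dt=O(\varepsilon),\tag{7}$$
because $b$ is bounded, and is $O(\varepsilon)$ outside a set of length at most $2\varepsilon$. The energy $E=\dot x^2/2+U_v(x)$ satisfies
$$\dot E\le-\frac c2\dot x^2+\frac{b^2}{2c}.\tag{8}$$
Hence $\int_I\dot x^2dt=O(1)$. Multiplying (7) by $F$ gives
$$\int_IF^2dt=\big[F\dot x-cU_v\big]_{\partial I}-\int_I(\partial_xF)\,\dot x^2dt-\int_IFb\,dt,$$
so $\int_IF^2dt=O(1)$ as well. In the slow time, $\dot x$ and $F$ therefore tend to zero in $L^2(ds)$. We may assume that they do so almost everywhere.

Let $\Phi$ be a primitive of $|F(\cdot,v)|$. It is strictly increasing, and $\Phi(x)$ has variation $\int_I|F\dot x|\,dt=O(1)$. By Helly's selection theorem, $z$ converges pointwise to a function $z_\infty(s)$. Since $F\to0$, almost everywhere we have
$$z_\infty=0\ \text{ on }(-3\Lambda,0)\cup(\Lambda,4\Lambda),\qquad z_\infty\in\{a_1,a_2\}\ \text{ on }(0,\Lambda).\tag{9}$$

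*Step 2: in case (b), $z_\infty=a_1$ almost everywhere on $(0,\Lambda)$.* Otherwise $(x,\dot x)\to(x_2,0)$ at some slow time in $(0,\Lambda)$. This point is a strict local minimum of $E$, and by (8) the energy can grow only by $O(\varepsilon)$ up to $t=\tau$. Hence $(x,\dot x)(\tau)\to(x_2,0)$.

The functions $x(\tau+\cdot)$ then converge locally uniformly to a solution, again written $x$, of
$$\ddot x+c\dot x=-\frac{z^2(1+z)}{x^2},\qquad x(0)=x_2,\quad\dot x(0)=0,$$
and $x\ge m/4$ for all $t\ge0$. The right side is nonpositive, so $\dot x\le0$. Being monotone and bounded, the solution tends to the only equilibrium, $z=0$. The nonincreasing function $\dot x+cz$ thus tends to zero, which gives $|\dot x|\le cz$.

Since $(1+z)/x^2\ge4/3$ for $0\le z\le1/3$, the energy identity yields
$$\frac49a_2^3\le\int_0^{a_2}\frac{z^2(1+z)}{x^2}\,dz=c\int_0^\infty\dot x^2dt\le\frac{c^2a_2^2}{2}.$$
This contradicts $9c^2<8a_2$.

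*Step 3: the echo.* Return to the sequence. Put $Z=z/\varepsilon$ and $\omega=4(1+z)/(9x^2)$, and let primes denote $d/ds$. On any compact subset of $\Lambda<s<4\Lambda$ we eventually have $V=M$, so by (2)
$$x^2(\ddot x+c\dot x)\le\varepsilon^2-2Mf-z^2(1+z).$$
Multiply by $4/(9x^2\varepsilon^2)$. Using (4) and $|4/(9x^2)-1|\le C\varepsilon|Z|$, we obtain
$$\frac9{4c^2}z''+Z'+q(z-z_d)'+\omega Z^2\le1-p(z-z_d)+k|Z|,\tag{10}$$
where $k=C(\varepsilon+|\dot x|+|\dot x_d|)$. By Step 1, $k\to0$ in $L^2(ds)$.

Test (10) with $\varphi^2$, where $\varphi\in C_c^\infty(\Lambda,4\Lambda)$, and move all derivatives onto $\varphi^2$. The functions $z,z_d$ are bounded, and $\omega$ lies between two positive constants. Therefore
$$\|\varphi Z\|_{L^2}^2\le C_\varphi\big(1+\|\varphi Z\|_{L^2}\big).$$
So $Z$ converges weakly in $L^2_{\rm loc}$ to some $Z_\infty$. Since $\omega\to1$ boundedly and almost everywhere, $\sqrt\omega\,Z$ has the same weak limit.

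Put $X(s)=z_\infty(s-2\Lambda)$ and $Y=Z_\infty-qX$, with the limiting values of $p$ and $q$. Weak lower semicontinuity turns (10) into
$$Y'\le1+pX-(Y+qX)^2$$
in the sense of distributions on $(\Lambda,4\Lambda)$. By (9) and Step 2, the right side is at most $H(Y)$ on $(2\Lambda,3\Lambda)$ and equals $1-Y^2$ elsewhere. Lemma 8 in the Appendix shows that no such $Y$ exists. ∎

**Remark 1.** Linear stability at frozen voltage does not detect this collapse. Take $g_1=0$ and a constant voltage $v\in(0,v_*)$, with equilibrium $\bar x>2/3$. The characteristic equation is
$$\mu^2+c\mu+\frac{3\bar x-2}{\bar x}+\hat g\mu(1-e^{-\mu d})=0,\qquad |\hat g|=\frac{2v|g_2|}{\bar x^2}\le\sqrt3\,|g_2|.$$
Divide by $\mu$ and take real parts. If $2\sqrt3|g_2|<c$, there is no root with $\operatorname{Re}\mu\ge0$, for any delay.

Moreover, for $c\ge2$ the pulse trains satisfy the condition $1-2V^2<(\pi/T)^2+c^2/4$ of [2, Theorem 2]. With the controller switched off, the actuator then has a stable periodic response to the same input.

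### Periodic solutions for all inputs

Constant lower and upper solutions only allow $g_2=O(\varepsilon^2)$ when the feedback is estimated by its maximum. To reach the order $\varepsilon$ we use a barrier that follows the echo of the solution itself. Define
$$\kappa_j=\frac{8c^2|a_j|(1+a_j)}{3\min(x_j,2/3)^2},\qquad j=1,2.$$

**Lemma 4.** *Fix $j\in\{1,2\}$, $\kappa>\kappa_j$, $r\in(-1,1)$ and $N\ge0$, and write $a=a_j$. If $j=2$, assume $27a_2<c^2$. Let $K$ be a compact convex set containing the origin. Suppose that*
$$P(X):=1+pX-(r+qX)^2-\kappa q^2X(a-X)-NX>0$$
*for all $(p,q)\in K$ and all $X$ in the closed interval between $0$ and $a$.*

*Then there is $\delta_0>0$ such that (1) has at least two positive $T$-periodic solutions whenever $(p,q)\in K$, $V$ is admissible with period $T$, and $\delta:=\varepsilon(1+Nd)<\delta_0$.*

*Proof.* Let $z_-=\min(0,a)-\eta$ and $z_+=\max(0,a)+\eta$. We first choose $\eta>0$ small and then $\delta_0$ small. No constant below depends on $T$, $d$, $V$ or $\varepsilon$. By compactness we may assume that, for some $\gamma>0$,
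$$1+pX-(r+qX)^2-\kappa q^2(X-z_-)(z_+-X)-NX\ge\gamma\tag{11}$$
for $(p,q)\in K$ and $X\in[z_-,z_+]$.

We shall apply Lemma 2. The gains of $(1)_\lambda$ remain in $K$ and its input remains admissible. We keep the letters $p,q,V$ for these quantities.

*Step 1: the barrier.* Put $\tilde c=c(1+q\varepsilon)$ and $L=D^2+\tilde cD$. For periodic $\phi$ let
$$J\phi(t)=\tilde c\int_0^\infty e^{-\tilde c\theta}\phi(t-\theta)\,d\theta .$$
This is an average with respect to a probability measure. It satisfies
$$DJ\phi=\tilde c(\phi-J\phi),\qquad LJ^2\phi=\tilde c^{\,2}(\phi-J\phi),\qquad LJ\phi=\tilde c\,\dot\phi\quad(\phi\in C^1).$$

For $x\in\Omega$ set $X=Jz_d$ and $h=pz_d-\frac13c^2q^2\dot z_d^2$, and define
$$\zeta=\frac{4\varepsilon}9\Big(r+\frac c{\tilde c}\,qX\Big)+\frac{\varepsilon^2}{\tilde c^{\,2}}J^2h-\frac{N\varepsilon^2}{\tilde c}J\Big(\frac X{\tilde c}+\int_{t-d}^tz\Big).$$
Then
$$\zeta=\tfrac{4\varepsilon}9(r+qX)+O(\varepsilon\delta),\qquad L\zeta=\tfrac{4c}9q\varepsilon\dot z_d+\varepsilon^2(h-Jh)+N\varepsilon^2(X-z).\tag{12}$$

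Let $w=(x^3-8/27)/3$ and $u=w-\zeta$. Note that $w=\frac49z+O(z^2)$ is an increasing function of $z$. Let $\mathcal O$ consist of the pairs $(\lambda,x)\in[0,1]\times\Omega$ such that, at all times,
$$u<0,\ \ z>z_-\quad\text{if }j=1;\qquad\qquad u>0,\ \ z<z_+\quad\text{if }j=2.\tag{13}$$
This set is relatively open.

At $\lambda=0$ the equilibria are $z=\pm\varepsilon+O(\varepsilon^2)$. For them $u=\frac{4\varepsilon}9(\pm1-r)+O(\varepsilon\delta)$, so exactly one lies in $\mathcal O$.

It remains to take a periodic solution satisfying (13) with weak inequalities and show that they are strict. Since $\zeta=O(\varepsilon)$, such a solution has $z_-\le z\le z_+$.

*Step 2: a bound on the velocity.* Write the equation as $\ddot x+c\dot x=Q$, with $Q=(x^2(1-x)-\mathcal V^2)/x^2$. Evaluating at the extrema of $\dot x$ gives $c\|\dot x\|_\infty\le\|Q\|_\infty$. Both $x^2(1-x)$ and $\mathcal V^2$ lie within $O(\eta+\varepsilon)$ of $[m^2,v_*^2]$, an interval of length $a^2(1+a)$. Therefore
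$$A:=\|\ddot z\|_\infty\le2\|Q\|_\infty\le\frac{2a^2(1+a)}{\min(x_j,2/3)^2}+O(\eta+\varepsilon).$$

By Taylor's formula, $z-z_-+\theta\dot z+A\theta^2/2\ge0$ for all real $\theta$. This gives the classical Landau-type inequality $\dot z^2\le2A(z-z_-)$. In the same way $\dot z^2\le2A(z_+-z)$. One of the two distances is at least $|a|/2$. Since $\kappa>\kappa_j$, it follows that
$$\tfrac13c^2\dot z^2\le\kappa(z-z_-)(z_+-z).$$
The right side is concave in $z$, so Jensen's inequality yields
$$Jh\ge pX-\kappa q^2(X-z_-)(z_+-X).\tag{14}$$

*Step 3: a differential inequality for $u$.* By (1) and (2),
$$\ddot w+c\dot w=v_*^2-\mathcal V^2-z^2(1+z)+2x\dot z^2 .$$
Since $0<\mathcal V\le M+f$, we have $v_*^2-\mathcal V^2\ge\varepsilon^2-2Mf-f^2$. We substitute (4), together with
$$\tfrac49\dot z=\dot w+O(|z\dot z|),\qquad f^2=\tfrac13c^2q^2\varepsilon^2\dot z_d^2+O(\varepsilon^2|\dot z|+\varepsilon^3).$$
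The term $2x\dot z^2$ absorbs the resulting errors $O(\varepsilon|z\dot z|+\varepsilon^2|\dot z|)$, at a cost of $O(\varepsilon^2z^2+\varepsilon^4)$. Hence
$$Lw\ge\varepsilon^2(1+h)+\tfrac{4c}9q\varepsilon\dot z_d-z^2(1+z)-C\varepsilon^2(|z|+\varepsilon).$$

Define $\Theta$ by $\Theta(w)=z^2(1+z)$, so that $\Theta'(w)=3z/x$. Subtracting $L\zeta$ gives
$$Lu\ge\varepsilon^2(1+Jh-NX)-\Theta(w)-C\varepsilon^2(|z|+\varepsilon).$$
By (12), $\Theta(\zeta)=\varepsilon^2(r+qX)^2+O(\varepsilon^2\delta)$ and $z=O(\varepsilon+|u|)$. From (11) and (14) we conclude that, for small $\delta$,
$$Lu\ge\frac{\gamma\varepsilon^2}2-\big(\Theta(\zeta+u)-\Theta(\zeta)\big)-C\varepsilon^2|u|.\tag{15}$$

*Step 4: the case $j=1$.* At a zero of $u\le0$ we would have $Lu\le0$, contrary to (15). At a time when $z=z_-$ we would have $\dot x=0$ and $\ddot x\ge0$. But there $x=x_1-\eta$, so $x^2(1-x)$ is below $m^2$ by a fixed amount, while $\mathcal V\ge m-C\varepsilon$. Hence $\ddot x<0$, a contradiction.

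*Step 5: the case $j=2$.* Since $27a_2<c^2$, for small $\eta$ we have $z_+<1/3$ and
$$\ell:=\frac{3z_+}{(2/3-\eta)^2}<\frac{c^2}4 .$$
Also $\Theta'\le\ell$ wherever $z\le z_+$. As $u\ge0$, inequality (15) gives $(D+\tilde c/2)^2u>0$ for small $\varepsilon$. The inverse of $D+\tilde c/2$ on periodic functions has a positive kernel, so $u>0$.

Finally let $y=z_+-z\ge0$. For small $\varepsilon$ we have $\mathcal V^2>v_*^2-z_+^2(1+z_+)$. Thus
$$x^2(\ddot y+c\dot y)>z^2(1+z)-z_+^2(1+z_+)\ge-3z_+y .$$
It follows that $(D+c/2)^2y>(c^2/4-\ell)y\ge0$, and so $y>0$. Lemma 2 now applies. ∎

**Theorem 5 (Uniform existence of periodic solutions).** *Let $K\subset\mathbb R^2$ be compact. In each case below there is $\varepsilon_0>0$ such that (1) has at least two positive $T$-periodic solutions for all $\varepsilon<\varepsilon_0$, all $(p,q)\in K$, and every admissible input of any period $T$.*

- *(a) $K$ is a sufficiently small disc about the origin, and $d\ge0$ is arbitrary.*
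- *(b) $K\subset\mathcal R_1$, $\kappa_1<1$, and $d\ge0$ is arbitrary.*
- *(c) $K\subset\mathcal R_2$, $\kappa_2<1$, $27a_2<c^2$, and $d\ge0$ is arbitrary.*
- *(d) $K$ is arbitrary and $0\le d\le d_K/\varepsilon$, where $d_K>0$ depends only on $K$, $c$ and $m$.*

*Proof.* For (a), apply Lemma 4 with $j=1$, $\kappa=\kappa_1+1$ and $r=N=0$. Then $P$ is close to $1$.

For (d), enlarge $K$ to a disc about the origin and keep the same $j$, $\kappa$ and $r$. If $N$ is large, then $P\ge1$ on $[a_1,0]$. Take $\varepsilon_0=\delta_0/2$ and $d_K=\delta_0/(2N)$.

For (b) and (c), by compactness it suffices to treat a neighbourhood of one point of $\mathcal R_j$. Choose $r\in(-1,1)$ with $H_j(r)>0$ at that point. The set $\{(p,q):H_j(r)>0\}$ is open and convex, and contains the origin. So it has a compact convex subset containing both the origin and a neighbourhood of the point.

Apply Lemma 4 on this subset with $\kappa=1$ and $N=0$. Then $P$ is affine in $X$, with $P(0)=1-r^2>0$ and $P(a_j)=H_j(r)>0$. ∎

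### The optimal range of gains

For a given $M$, call a pair of gains *safe* if (1) has at least two positive $T$-periodic solutions for every $T$, every admissible $T$-periodic input and every delay. Call it *destructive* if, for some smooth admissible input of period $T$ and for $d=T/2$, every solution collapses.

Theorems 3 and 5 match in two regimes:

- **(L)** Light damping: $c\le x_1$ and $9c^2<8a_2$.
- **(S)** Shallow modulation: $\kappa_1<1$, $\kappa_2<1$ and $27a_2<c^2$.

For each $m$, (L) holds when $c$ is small. For each $c$, (S) holds when $m$ is close to $v_*$.

**Theorem 6 (Limit shape of the safe region).** *Let $\mathcal R=\mathcal R_1$ under (L), and $\mathcal R=\mathcal R_1\cup\mathcal R_2$ under (S). Let $K$ be compact and $\varepsilon$ sufficiently small. If $K\subset\mathcal R$, every $(p,q)\in K$ is safe. If $K\cap\overline{\mathcal R}=\emptyset$, every $(p,q)\in K$ is destructive.*

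*Proof.* Under (L) we have $\kappa_1\le2/3$, because $|a_1|(1+a_1)\le1/4$. Use Theorem 5(b) and Theorem 3(b). Under (S), a compact subset of $\mathcal R$ is the union of a compact subset of $\mathcal R_1$ and a compact subset of $\mathcal R_2$. Use Theorem 5(b), (c) and Theorem 3(a). ∎

Let $G(M)$ be the supremum of all $G$ such that $(g_1,g_2)=(0,g_2)$ is safe whenever $|g_2|<G$.

**Corollary 7.** *Let $c>0$ and $m\in(0,v_*)$ be arbitrary.*

1. *With $g_1=0$, every sufficiently small $g_2\ne0$ is destructive for some $M<v_*$. If $9c^2<8a_2$, the same holds with $g_2=0$ for every sufficiently small $g_1>0$.*
2. *As $M\to v_*$,*
$$0<\liminf\frac{G(M)}\varepsilon\le\limsup\frac{G(M)}\varepsilon\le\frac{2c}{\sqrt3\,a_2}.$$
*The limit exists and equals $2c/(\sqrt3\,|a_1|)$ under (L), and $2c/(\sqrt3\,a_2)$ under (S).*

*Proof.* The points $(p,q)=(0,q)$ with $|q|>2/a_2$ lie outside $\overline{\mathcal R_1}\cup\overline{\mathcal R_2}$. The points $(p,0)$ with $p>1/|a_1|$ lie outside $\overline{\mathcal R_1}$. Fix such a point and apply Theorem 3. As $\varepsilon$ runs through $(0,\varepsilon_0)$, the nonzero gain in (3) takes every small value of the given sign. This proves the first statement.

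By (3), $g_2=(c/\sqrt3)\,q\varepsilon\,(1+O(\varepsilon^2))$. The second statement then follows from Theorems 3, 5(a) and 6. ∎

**Remark 2.** Corollary 7 shows that the neighbourhood of gains in [2, Theorem 10] cannot be chosen independently of the input and the delay. Theorem 5(d) shows that, for the gains in Theorem 3, the delay cannot be replaced by one of size $o(1/\varepsilon)$.

**Remark 3.** Small negative position gains need no voltage margin. Let $g_2=0$ and $-m/(4R)\le g_1\le0$. If a periodic solution of $(1)_\lambda$ had maximum $2/3$, then at that maximum $0<\mathcal V\le M<v_*$. This forces $\ddot x>0$, which is impossible. Lemma 2 with $\mathcal O=\{x<2/3\}$ shows that these gains are safe for every $M<v_*$.

When $9c^2<8a_2$, Corollary 7 shows that none of the other three half-axes of the gain plane has this property near the origin.

## 4. A numerical example

We evaluate the formulas for the device in [2, Section 4], which has $c=5.4\times10^{-3}$ and $e=9.9\times10^{-6}$. Its pull-in voltage is about $122.33$ V. For the lower bound of the input we take the bias of $20$ V used there.

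| $x_1$ | $x_2$ | $a_1$ | $a_2$ |
|---|---|---|---|
| $0.0651$ | $0.9960$ | $-0.6016$ | $0.3293$ |

Condition (L) holds. Let $\sigma$ be the distance in volts from the upper bound of the input to the pull-in voltage, and let $g_1,g_2$ be the gains before the normalization $e=1$. To leading order as $\sigma\to0$, the region $\mathcal R_1$ becomes
$$0.602\,g_1<\sigma,\qquad 12.3\,|g_2|<\sqrt\sigma+\sqrt{\sigma-0.602\,g_1}.$$
The threshold is therefore $|g_2|\approx0.162\sqrt\sigma$ for pure velocity feedback, and $g_1\approx1.66\,\sigma$ for pure position feedback. These values are asymptotic: we have not estimated how small $\sigma$ must be for them to be accurate.

## Appendix

**Lemma 8.** *Let $H$ be locally Lipschitz and bounded above, with $|H(y)|\le C(1+y^2)$. Assume $H\le-\gamma<0$ on $[-1-\gamma,1+\gamma]$, and let $\Lambda$ satisfy (6). Put $B(s,y)=H(y)$ for $2\Lambda<s<3\Lambda$, and $B(s,y)=1-y^2$ otherwise. Then no $Y\in L^2_{\rm loc}(\Lambda,4\Lambda)$ satisfies $Y'\le B(s,Y)$ in the sense of distributions.*

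*Proof.* Suppose that $Y$ does. Since $B$ is bounded above, $Y$ is the sum of a linear function and a nonincreasing one. Take its right-continuous representative. It is locally bounded, has only downward jumps, and satisfies
$$Y(s_2)-Y(s_1)\le\int_{s_1}^{s_2}B(s,Y)\,ds\qquad(s_1<s_2).$$

The usual comparison principle holds: if $\psi'=B(s,\psi)$ and $Y(s_0)\le\psi(s_0)$, then $Y\le\psi$ afterwards. To see this, suppose $Y(s_2)>\psi(s_2)$. Let $s_1$ be the supremum of the points of $[s_0,s_2]$ where $Y\le\psi$. As there are no upward jumps, $Y(s_1)\le\psi(s_1)$. On $(s_1,s_2]$ we then have $0<Y-\psi\le C\int_{s_1}^s(Y-\psi)$, contrary to Gronwall's inequality.

We compare three times.

1. Take $\psi=\coth(s-s_0)$ with $s_0>\Lambda$, and let $s_0\downarrow\Lambda$. This gives $Y(2\Lambda)\le\coth\Lambda<1+\gamma$.
2. Take the solution of $\psi'=H(\psi)$ with $\psi(2\Lambda)=1+\gamma$. It decreases, and it cannot blow up by $3\Lambda$ because it stays above $Y$. It crosses $[-1-\gamma,1+\gamma]$ at speed at least $\gamma$. By (6), $Y(3\Lambda)<-1-\gamma<-\coth\Lambda$.
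3. The solution of $\psi'=1-\psi^2$ with $\psi(3\Lambda)=Y(3\Lambda)$ is then $-\coth(s_*-s)$ for some $s_*<4\Lambda$.

Thus $Y\to-\infty$ at the interior point $s_*$, which contradicts local boundedness. ∎
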